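# Finite-dimensional predefined-time exact differentiators with breakdown point arbitrarily close to one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiator that converges before a predefined time must remove arbitrarily large errors quickly, which exposes it to outliers. We show that, in the usual output-injection form with locally bounded corrections, one arbitrarily short burst of outliers can cause an arbitrarily large error after the deadline. We then remove this limitation at every order $n$, for signals with a known bound on their $(n+1)$-th derivative. Two additional states yield a time-invariant predefined-time differentiator. It is inexact for at most the deadline plus a constant multiple of the total corrupted time, whatever the size of the outliers. A second design uses one additional state and a hybrid start-up stage with finitely many registers. It tolerates outliers during any prescribed fraction of the time below one half, provided the burst length and the remaining noise are small on the scale set by the deadline. The threshold one half is sharp. The error is minimax optimal among causal differentiators up to a factor depending only on $n$, although neither the noise level nor the burst length is known.

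## 1. Introduction

Levant's differentiator [2] recovers $n$ derivatives of a signal in finite time, given a bound on the next derivative. Under time constraints, the convergence time must also be bounded independently of the initial error and be assignable by the user. Such a guarantee is most useful if it survives faults in the measurement.

One line of work obtains the deadline from superlinear correction functions [3, 4, 5], and another from time-varying gains that diverge at the deadline [6]. Divergent gains are fragile even under small noise [7]. Aldana-López, Seeber, Gómez-Gutiérrez, Angulo and Defoort [1] observed that a perturbation shortly before the deadline can then produce an arbitrarily large peak. They proved that, in their redesign, bounded gains are equivalent to uniform Lyapunov stability. That property concerns perturbations of small *amplitude*. For perturbations of short *duration*, we show that unbounded errors persist with bounded gains, for every choice of correction functions.

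Optimal exact differentiation under bounded noise is now understood at every order [8, 9], and filtering differentiators reject noise with a small repeated integral [10]. Neither model includes outliers of arbitrary size. Stubborn observers attenuate outliers by adaptive saturation [11], but do not address exact differentiation before a deadline. Robust regression and moving-horizon methods [12, 13, 14] keep a window of data. We know of no earlier finite-dimensional predefined-time differentiator that tolerates any positive fraction of arbitrary outliers.

Here we show that every fraction below one half can be tolerated, for sufficiently short bursts and small remaining noise. The contributions are as follows.

- Theorem 1 gives a time-invariant predefined-time differentiator with $n+3$ states. The time during which its error is large is controlled by the time during which the noise is large.
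- Theorem 2 reaches any prescribed outlier fraction below one half. It does so with $n+2$ states in finite time, and with a hybrid start-up stage in predefined time.
- Propositions 1 and 2 show that the threshold and the order of accuracy are optimal, and that the usual structure must be abandoned.
- Proposition 3 shows that a sampled version attains, after a transient, the optimal statistical rate under independent noise with positive density at a zero median. No moment is required.

The measurement enters our designs only through comparators. Several ingredients have precedents. Recursive sign-based curve estimation appears in [15], linear recursive estimation at optimal rates in [16], and a sliding-mode rate limiter at the output of a differentiator in [17]. Our scale adaptation is related to zooming quantizers [18]. The start-up stage draws on majority voting [19] and on noisy search with backtracking [20].

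Section 2 states the problem and the results, Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $\lfloor s\rceil^p=|s|^p\operatorname{sign}(s)$ for $p>0$ and $\lfloor s\rceil^0=\operatorname{sign}(s)$, with $\operatorname{sign}(0)=[-1,1]$. Discontinuous equations are read as differential inclusions. Local solutions exist [22, §7], and our upper bounds hold for every solution. The Lebesgue measure of a set $S$ is $|S|$. Unless stated otherwise, $i=0,\dots,n$.

## 2. Problem statement and main results

### 2.1. Problem statement and preliminaries

Fix $n\ge1$ and $L>0$. Let $\mathcal Y_L^{(n+1)}$ be the class of signals $y$ on $[0,\infty)$ whose $n$-th derivative is Lipschitz with constant $L$. We measure $u=y+\nu$. The noise $\nu$ is always measurable and locally bounded, but no bound on it enters any design or estimate.

A differentiator produces estimates $z_i$ with errors $e_i=z_i-y^{(i)}$. We set $z_{n+1}=0$ and $e_{n+1}=-y^{(n+1)}$. It is *predefined-time* with deadline $T_c$ if $\nu=0$ implies $\mathbf e(t)=[e_0(t),\dots,e_n(t)]^T=0$ for all $t\ge T_c$, regardless of the initial error. The usual form, used in [1, 3, 4, 5], is

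$$\dot z_i=z_{i+1}-h_i(z_0-u,t).\tag{1}$$

For $N,b\ge0$ and $\delta\in[0,1]$, let $\mathcal N(N,b,\delta)$ be the class of noises such that, for every bounded interval $I$,

$$|\{t\in I:|\nu(t)|>N\}|\le\frac{1-\delta}{2}|I|+b.\tag{2}$$

Thus $N$ is the level of ordinary noise, $(1-\delta)/2$ is the fraction of outliers, and $b$ allows bursts. The same type of constraint is used for denial-of-service attacks [21]. The larger class $\mathcal N_\pm(N,b,\delta)$ requires (2) only for $\{\nu>N\}$ and $\{\nu<-N\}$ separately. For $\delta>0$, define the time

$$\rho=(N/L)^{1/(n+1)}+b/\delta .$$

**Problem 1.** Given $L$, $T_c>0$ and $\delta\in(0,1]$, but neither $N$ nor $b$, design a finite-dimensional differentiator such that

$$|e_i(t)|\le CL\rho^{\,n+1-i}\tag{3}$$

for all $t\ge T_c$, all $y\in\mathcal Y_L^{(n+1)}$, and all $\nu\in\mathcal N(N,b,\delta)$ with $\rho/T_c$ small enough.

For $N=b=0$ this is the problem studied in [1].

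### 2.2. Main results

For a parameter $\mu\ge0$, let

$$\kappa(s)=(1+\mu|s|)^2,\qquad \sigma_i(s)=\kappa(s)^i\lfloor s\rceil^{n+1-i}\quad(i=0,\dots,n+1).$$

With gains $l_0,\dots,l_n>0$, $l_n>1$, and $a\ge1$, the redesigned differentiator is

$$\begin{aligned}
\dot z_i&=z_{i+1}-l_iL\,\sigma_{i+1}(x),\\
\dot x&=a\,\kappa(r)\operatorname{sign}\big(z_0-u-L\lfloor x\rceil^{n+1}\big),\\
\dot r&=\kappa(r)\big(a-1+a\operatorname{sign}(|x|-r)\big).
\end{aligned}\tag{4}$$

Its state space is the invariant set $r\ge|x|$. The state $x$ follows a running median of the root of the residual, and $r$ is a slowly decaying peak value of $|x|$. For $\mu=0$ the state $r$ has no effect and is dropped. Then (4) is Levant's differentiator with a rate limiter inside its loop.

Put $l_{-1}=1$ and define $\xi_i$, $W$ and $\omega$ by

$$e_i=l_{i-1}L\,\sigma_i(\xi_i),\qquad W=\max_i|\xi_i|,\qquad\omega(v)=v/\kappa(v).$$

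The *base differentiator* is the first line of (4) with $x=\xi_0$. We call the gains *admissible* for $\mu$ if the following holds.

**(A1)** There are $M\ge2$, $\tau>0$ and $\varepsilon\in(0,1/4]$ with this property for every $v>0$. Suppose $\dot e_i=e_{i+1}-l_iL\sigma_{i+1}(x)$ on an interval starting at $t_0$, where $|e_{n+1}|\le L$, $x$ is continuous, $|x-\xi_0|\le\varepsilon v$ and $W(t_0)\le2v$. Then $W\le Mv$ on that interval, and $W(t)\le v/4$ for $t\ge t_0+\tau\omega(v)$.

By scaling, (A1) and its constants do not depend on $L$ or on the value of a positive $\mu$. Lemma 1 gives explicit admissible gains for every $n$ and $\mu$. For $\mu=0$, any finite-time stable tuning of Levant's differentiator is admissible. Below, the positive constants $a_0,\mu_0,c,C$ depend only on $n$ and the gains, and $y\in\mathcal Y_L^{(n+1)}$ is arbitrary.

**Theorem 1.** *Let the gains be admissible for positive $\mu$. There are constants $a_0,\mu_0,c,C$ with the following property. Given $T_c>0$ and $\delta\in(0,1]$, set $a=a_0/\delta$, $\mu=\mu_0/T_c$ and $N_c=L(cT_c)^{n+1}$. For every noise and every initial state, the solutions of (4) extend to $[0,\infty)$, and:*

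*(i) If $\nu=0$, then $\mathbf e(t)=0$ for $t\ge T_c$, and the origin of $(\mathbf e,x,r)$ is uniformly Lyapunov stable.*

*(ii) For all $t>0$ and $N\in[0,N_c]$,*

$$\Big|\Big\{s\le t:\ |e_i(s)|>CL^{\frac i{n+1}}N^{\frac{n+1-i}{n+1}}\text{ for some }i\Big\}\Big|\le T_c+\frac C{\delta^2}\,\big|\{s\le t:|\nu(s)|>N\}\big|.$$

*(iii) If $\nu\in\mathcal N_\pm(N,b,\delta)$, $\rho\le cT_c$ and $|\{t\le T_c:|\nu(t)|>N_c\}|\le c\delta^2T_c$, then (3) holds for all $t\ge T_c$.*

*Proof.* See Appendix C. ∎

For $N=0$, item (ii) bounds the total time of inexactness by $T_c$ plus a multiple of the total corrupted time. The corrupted set may even be dense.

In item (iii), outliers may occupy almost half of the time, but those above $N_c$ must be rarer before the deadline. The next theorem removes this restriction.

**Theorem 2.** *Let the gains be admissible for $\mu=0$. There are constants $a_0,C$ such that, for every $\delta\in(0,1]$, system (4) with $\mu=0$ and $a=a_0/\delta$ has the following properties.*

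*(i) For all $N,b\ge0$ and $\nu\in\mathcal N_\pm(N,b,\delta)$, the bound (3) holds for $t\ge CV_0$, where $V_0=\max\{W(0),|x(0)|\}$.*

*(ii) There is $c_\delta>0$, depending only on $\delta$, $n$ and the gains, such that for every $T_c>0$ a causal start-up stage can initialize (4) so that (3) holds for all $t\ge T_c$ and all $\nu\in\mathcal N(N,b,\delta)$ with $\rho\le c_\delta T_c$. This stage uses neither $N$ nor $b$. It starts from a fixed internal state, integrates comparator outputs and makes finitely many jumps. Its number of real registers depends only on $n$ and $\delta$.*

*Proof.* See Appendix C.1. ∎

Theorem 2 solves Problem 1. Since $C$ is independent of $\delta$, the next result shows that (3) has the optimal order in $L$, $N$, $b$ and $\delta$ simultaneously. It also shows that the fraction one half cannot be tolerated, and that the deadline must exceed $b/\delta$.

**Proposition 1.** *Let $t>0$, and let $z_i(t)$ be any function of the measurement on $[0,t]$. If $\delta>0$, its worst-case error over $\mathcal Y_L^{(n+1)}$ and $\mathcal N(N,b,\delta)$ is at least $L(\rho/2)^{n+1-i}/(n+1-i)!$. If $b>0$ and $\delta t\le b$, in particular if $b>0$ and $\delta=0$, the worst-case error is infinite.*

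In contrast with Theorems 1 and 2, the form (1) tolerates no positive fraction of outliers. This includes the bounded-gain designs of [1].

**Proposition 2.** *Let the functions $h_i(w,t)$ be bounded on bounded sets, measurable in $t$ and continuous at $w\ne0$. Suppose (1) is predefined-time with deadline $T_c$. Fix $y=0$, an initial state, $t_1\ge T_c$ and $b>0$. Then bounded noises supported in one interval of length $b$ can make $\|\mathbf e(t_1)\|$ arbitrarily large.*

Finally, suppose that $\mu=0$ and that the sign in the equation for $x$ is evaluated at the times $j\Delta$ and held in between. Only the samples $y(j\Delta)+\nu_j$ are then used.

**Proposition 3.** *(i) If the piecewise constant extension of $(\nu_j)$ lies in $\mathcal N_\pm(N,b,\delta)$, then Theorem 2(i) holds for the sampled algorithm, with $b+\Delta$ in place of $b$ in $\rho$.*

*(ii) Let $\nu_0,\dots,\nu_{m-1}$, $m\ge3$, be independent. Suppose that $\mathbb P(\pm\nu_j>s)\le\frac12-p_0s$ for $0<s\le N_0$, with $p_0>0$. Put*

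$$h=\Big(\frac{\Delta\ln m}{p_0^2L^2}\Big)^{1/(2n+3)},\qquad\delta=p_0Lh^{n+1},$$

*and assume $Lh^{n+1}\le N_0$. With probability at least $1-2/m$, we have $|e_i(t)|\le CL(2h)^{n+1-i}$ for all $i$ and all $t\in[CV_0,m\Delta]$.*

*Proof of Propositions 1–3.* See Appendix C.2. ∎

**Remark 1.** With $\Theta(r)=r/(1+\mu r)$, the gain is $\kappa(r)=(1-\mu\Theta(r))^{-2}$. Like the gains of [1, 6], it has a pole in a clock variable. Here the clock $\Theta(r)$ can run backward, and its speed is bounded independently of $u$. A short burst advances it only slightly, and later measurements undo the advance.

## 3. Examples and comparisons

The comparisons in this section are analytical.

**Example 1.** Take $n=1$, $\mu=0$ and the stable super-twisting gains $l_0=3$, $l_1=1.1$ (see [8]). Then (4) is

$$\dot z_0=z_1-3Lx,\qquad\dot z_1=-1.1L\operatorname{sign}(x),\qquad\dot x=a\operatorname{sign}(z_0-u-Lx|x|).$$

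Suppose a sensor fails for a time $d$ once every $2.5d$, that is, 40% of the time, and is otherwise exact. Then $\nu\in\mathcal N(0,0.6d,0.2)$. With $a=5a_0$, Theorem 2(i) gives $|e_0|\le9CLd^2$ and $|e_1|\le3CLd$ after the transient, whatever the failed sensor reports.

For comparison, start the ordinary super-twisting differentiator at zero error, with $y=0$. One failure of height $\Lambda$ drives $e_0$ to at least $\min\{\Lambda/2,\,3d\sqrt{L\Lambda/2}\}$.

**Example 2.** Cauchy noise of scale $s_0$ satisfies the hypothesis of Proposition 3(ii) with $N_0=s_0$ and $p_0=1/(4s_0)$. On a fixed horizon, the uniform error after the transient is therefore of order $(\ln m/m)^{(n+1-i)/(2n+3)}$ with high probability. This is Stone's rate [24], which is optimal even for offline estimators under Gaussian noise. The algorithm attains it with $n+2$ states and one held comparison per sample.

## 4. Conclusion

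Exact differentiation in predefined time is compatible with finite-dimensional memory and with any prescribed fraction of outliers below one half, when $\rho$ is small relative to the deadline. The resulting accuracy has the optimal order. The usual output-injection form tolerates no positive fraction.

Our constants are very conservative, and the start-up stage of Theorem 2(ii) is an existence result with many registers. We leave open whether a dimension independent of $\delta$ suffices for Problem 1, and whether one design can adapt to an unknown $\delta$.

## Appendix A. Time-scale transformations

Let $g_i=l_i/l_{i-1}$, $\bar g=\max_ig_i$, $V=\max\{W,r\}$ and $\Theta(v)=v/(1+\mu v)$, so that $\Theta'=1/\kappa$. For $\mu=0$ we keep $r$ as an auxiliary variable with $r(0)=|x(0)|$. We always take $a_0\ge\max\{1,\bar g\}$. The error equations are

$$\frac d{dt}\sigma_i(\xi_i)=g_i\big(\sigma_{i+1}(\xi_{i+1})-\sigma_{i+1}(x)\big),\qquad
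\dot x=a\kappa(r)\operatorname{sign}\big(\sigma_0(\xi_0)-\sigma_0(x)-\nu/L\big),\tag{5}$$

where $\sigma_{n+1}(\xi_{n+1})$ stands for a disturbance bounded by $\kappa(0)^{n+1}/l_n$.

Where $|x|>r$, the difference $|x|-r$ cannot increase, so $r\ge|x|$ is indeed invariant. Moreover,

$$-1\le\tfrac d{dt}\Theta(r)\le2a,\qquad \tfrac d{dt}\Theta(r)=-1\ \text{ where }r>|x|.\tag{6}$$

For a constant $v>0$, the function $U=\max\{W,v\}$ is locally Lipschitz. At almost every time with $|\xi_i|=U\ge|x|$, equation (5) gives $\sigma_i'(U)\dot U\le2g_i\sigma_{i+1}(U)$. Since $\sigma_i'(U)\ge\sigma_{i+1}(U)/\kappa(U)$, we obtain, almost everywhere,

$$\tfrac d{dt}\Theta(U)\le2\bar g\ \text{ where }|x|\le U,\qquad\tfrac d{dt}\Theta(\max\{V,v\})\le2a.\tag{7}$$

To *scale at level* $v$, divide $x,r,\xi_i$ by $v$, the noise by $Lv^{n+1}$, and time by $\omega(v)$. Equations (5) and the equation for $r$ keep their form, with $L=1$ and with $\kappa$ replaced everywhere by

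$$\tilde\kappa(s)=(1-\lambda+\lambda|s|)^2,\qquad\lambda=\frac{\mu v}{1+\mu v}\in[0,1).$$

Denote the resulting functions by $\tilde\sigma_i$. We have $\min\{1,s^2\}\le\tilde\kappa(s)\le\max\{1,s^2\}$. Hence $|\tilde\sigma_i(s)|\le\max\{1,|s|\}^{2n+2}$ for $i\le n+1$, and $\tilde\sigma_i'(s)\ge\min\{1,|s|\}^{2n}$ for $i\le n$. For $i\le n$ and $0<d\le1$ it follows, uniformly in $\lambda$, that

$$s'-s\ge d\ \Longrightarrow\ \tilde\sigma_i(s')-\tilde\sigma_i(s)>\psi(d):=\frac{(d/2)^{2n+1}}{2n+1}.\tag{8}$$

## Appendix B. On admissible gains

The recursive choice of gains below is in the spirit of [2, 5].

**Lemma 1.** *(i) Let $\varepsilon=4^{-n-2}$, $S=5^{2n+2}$, $g_n=2$, and $g_j=8(S/\psi(\varepsilon))^2g_{j+1}$ for $j<n$. The gains $l_i=g_0\cdots g_i$ are admissible for every $\mu\ge0$.*

*(ii) Gains with $l_n>1$ for which the error inclusion of Levant's differentiator is globally finite-time stable are admissible for $\mu=0$.*

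*Proof.* (i) Scale at level $v$, let $t_0=0$, and work on the maximal initial interval where $W\le4$. There $|x|\le5$, and all the values of $\tilde\sigma_i$ involved are bounded by $S$. By (5) and (8), $\xi_j$ changes by at most $\varepsilon$ during a time $d_j=\psi(\varepsilon)/(2Sg_j)$.

Put $\varepsilon_j=4^j\varepsilon$. We claim that $|x-\xi_j|\le\varepsilon_j$ for $t\ge d_j$. This is assumed for $j=0$. Suppose it holds for some $j<n$.

If $t\ge d_j$ and $\xi_j-\xi_{j+1}>\varepsilon_j+\varepsilon$, then $x-\xi_{j+1}>\varepsilon$. Thus $\tilde\sigma_j(\xi_j)$ decreases at a rate greater than $g_j\psi(\varepsilon)$. This cannot persist for a time $2S/(g_j\psi(\varepsilon))=d_{j+1}/2\ge d_j$. So, if it occurs at $t\ge d_{j+1}$, there is a last time $s\in[t-d_{j+1}/2,t)$ with $\xi_j-\xi_{j+1}=\varepsilon_j+\varepsilon$, and

$$\xi_j(t)\le\xi_j(s)\le\xi_{j+1}(t)+\varepsilon_j+2\varepsilon .$$

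By symmetry, $|x-\xi_{j+1}|\le2\varepsilon_j+2\varepsilon\le\varepsilon_{j+1}$ for $t\ge d_{j+1}$. This proves the claim.

If $t\ge d_n$ and $|\xi_n|>\varepsilon_n+\varepsilon$, then $x$ has the sign of $\xi_n$ and $|x|>\varepsilon$. Since $l_n\ge2$, the quantity $|\tilde\sigma_n(\xi_n)|$ then decreases at a rate of at least $\tilde\kappa(x)^{n+1}\ge\varepsilon^{2n+2}$. Hence $|\xi_n|\le2+\varepsilon$ throughout, and $|\xi_n|\le\varepsilon_n+\varepsilon$ after $\tau=d_n+S\varepsilon^{-2n-2}$.

For $j<n$, the monotonicity found above gives

$$\sup|\xi_j|\le\max\{2+\varepsilon,\ \sup|\xi_{j+1}|+2\varepsilon_j\}.$$

Therefore $W<3$, and the restriction $W\le4$ is never active. For $t\ge\tau$,

$$|\xi_j|\le|\xi_j-x|+|x-\xi_n|+|\xi_n|\le4\varepsilon_n=1/4.$$

(ii) By homogeneity take $v=1$. For $x=\xi_0$, the solutions starting in $W\le2$ remain in some set $W\le M-1$ and vanish after a common time $\tau$ [23]. On compact time intervals, solution sets depend upper semicontinuously on the right-hand side [22, §8]. Hence, for small $\varepsilon$, all solutions with $|x-\xi_0|\le\varepsilon$ satisfy $W\le M$ on $[0,2\tau]$ and $W\le1/4$ on $[\tau,2\tau]$. Restarting at multiples of $\tau$ gives (A1). ∎

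## Appendix C. Proof of the main results

We first show that the error contracts when the limiter is fast enough for the present error. We then show that otherwise the limiter speeds up. A bounded potential combines the two cases and charges every failure to the outliers.

Put $\bar\tau=\tau+4M+5$. Let $\eta\in(0,1/(2\bar\tau)]$, to be fixed in Lemma 4. Call $v>0$ a *valid level* at $t_0$ if

$$V(t_0)\le v\quad\text{and}\quad1+\mu r(t_0)\ge\eta(1+\mu v).$$

The second condition is automatic when $\mu v\le1$.

**Lemma 2.** *For sufficiently large $a_0$ and sufficiently small $\alpha>0$, depending only on $n$, the gains and $\eta$, the following holds with $a=a_0/\delta$. Let $v$ be valid at $t_0$, and let $I=[t_0,t_0+\bar\tau\omega(v)]$. Suppose the noise satisfies the conditions of $\mathcal N_\pm(N,b,\delta)$ on $I$, with $N\le L(\alpha v)^{n+1}$ and $ab\le\alpha\omega(v)$. Then the solution exists on $I$, $V\le(M+1)v$ there, and $v/2$ is valid at the end of $I$.*

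*Proof.* Scale at level $v$, so that $I=[0,\bar\tau]$, $N\le\alpha^{n+1}$ and $ab\le\alpha$. Work on the maximal initial interval $J\subset I$ where the solution exists and $V\le M+2$. Write $k=\tilde\kappa(r)$. Validity and $\dot r\ge-k$ give

$$k(0)^{-1/2}\le1/\eta,\qquad\tfrac d{dt}k^{-1/2}\le\lambda.\tag{9}$$

Hence, on $J$,

$$k_-:=(1/\eta+\bar\tau)^{-2}\le k\le k_+:=(M+2)^2,\qquad\dot k\ge-2k_+^{3/2}.$$

Let $\chi=1$ where $\nu<-N$, and $\chi=-1$ elsewhere. The Lipschitz function $\zeta(t)=\max_{0\le s\le t}\int_s^t(\chi+\delta)$ satisfies $\dot\zeta\ge\chi+\delta$ almost everywhere. The noise condition gives $0\le\zeta\le2b$. Integration by parts on $[s,t]\subset J$ yields

$$\int_s^tk(\chi+\delta)\le\int_s^tk\dot\zeta\le Kb,\qquad K=2k_++4k_+^{3/2}\bar\tau.$$

By (5) and (8), there is $h\in(0,1]$, independent of $\lambda$ and $a$, such that each $\xi_i$ changes by at most $\varepsilon/3$ during a time $h$ in $J$. Require

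$$\alpha^{n+1}\le\psi(\varepsilon/3),\qquad K\alpha\le\varepsilon/3,\qquad a_0k_-h>2M+5.$$

On an interval $(s,t)$ where $x>\xi_0+\varepsilon/3$, we have $\dot x\le ak\chi$. Therefore

$$x(t)-x(s)\le-a_0k_-(t-s)+Kab\le-a_0k_-(t-s)+\varepsilon/3.\tag{10}$$

Since $|x|\le M+2$, this forces $t-s<h$. Extend the interval as far to the left as possible. Either $x(s)=\xi_0(s)+\varepsilon/3$, and then $x(t)\le\xi_0(t)+\varepsilon$. Or $s=0$, and then $t<h$ and $x(t)\le1+\varepsilon/3$. The opposite sign is symmetric.

Thus $W,|x|\le2$ up to time $h$, and $|x-\xi_0|\le\varepsilon$ from then on. By (A1), $W\le M$ and $|x|\le M+1$ on $J$. By (6), also $r\le M+1$. Hence $J=I$.

For $t\ge1+\tau$, we have $W\le1/4$ and $|x|\le1/2$. From then on, $\dot r=-k\le-1/4$ whenever $r>1/2$. So $V(\bar\tau)\le1/2$. Finally, (9) gives $k(\bar\tau)^{-1/2}\le(1+\lambda/2)/\eta$, and thus $k(\bar\tau)^{1/2}\ge\eta(1-\lambda/2)$. This is the second condition for the validity of $v/2$. ∎

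**Lemma 3.** *Let $\nu\in\mathcal N_\pm(N,b,\delta)$ and $v_\rho=4a_0\rho/\alpha$. If $V(t_1)\le v_1$ and $\mu\max\{v_1,v_\rho\}\le1$, then (3) holds for $t\ge t_1+2\bar\tau v_1$.*

*Proof.* Suppose $\rho>0$. For $\mu v\le1$ we have $v/4\le\omega(v)\le v$. Lemma 2 therefore applies successively at the levels $\max\{2^{-j}v_1,v_\rho\}$, $j\ge0$. The intervals with level above $v_\rho$ have total length at most $2\bar\tau v_1$. Afterwards $V\le(M+1)v_\rho$, so

$$|e_i|\le l_{i-1}L(M+2)^{2i}\big((M+1)v_\rho\big)^{n+1-i}.$$

For $\rho=0$, use a positive $N$ and let it tend to zero. ∎

Until the end of Lemma 5 we assume $\mu>0$ and choose units in which $\mu=L=1$. Put

$$\beta=\frac1{4\bar\tau},\qquad\vartheta=\frac{\beta}{12\bar g+6},\qquad C_1=1+3^{2n+2}\sum_{j=0}^nl_j,\qquad E=\max_i\frac{|e_i|}{(1+r)^{n+1+i}}.$$

By equivalence of norms, there is $\ell=\ell(n)\in(0,1]$ with the following property. Every polynomial $p$ of degree at most $n$ satisfies $|p|\ge\ell\max_i|p^{(i)}(0)|$ on some subinterval of $[0,1]$ of length $\ell$.

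**Lemma 4.** *For sufficiently small $\eta,\alpha$ and sufficiently large $a_0$, the following holds. Suppose that $v=V(t_0)>0$ is not valid at $t_0$, and let $N\le(\alpha v)^{n+1}$. Put $R=1+r(t_0)$ and $H=\vartheta/R$. Let $t_1$ be the earlier of $t_0+H$ and the first time at which $r=2R$. Then $v\ge2R$, $E(t_0)>C_1$, the solution exists on $I=[t_0,t_1]$, and one of the following holds:*

*(a) $r(t_1)=2R$ and $E(t_1)\le\frac34E(t_0)$;*

*(b) $|\{t\in I:|\nu(t)|>N\}|>\ell|I|/80$.*

*Proof.* Invalidity gives $v/R\ge1/\eta-1\ge2$, so $v=W(t_0)$. Let $\underline l=\min_il_{i-1}$. Since $\sigma_i(v)\ge v^{n+1+i}$, we have $E_0:=E(t_0)\ge\underline l\,(v/R)^{n+1}$. We can thus choose $\eta$ and $\alpha$, depending only on $n$ and the gains, so that

$$\tfrac12\ell\vartheta^nE_0>C_1+2^{n+1},\qquad N\le\tfrac12\ell\vartheta^nE_0R^{n+1}.\tag{11}$$

On $I$ we have $|x|\le2R$, hence $|\sigma_{j+1}(x)|\le(3R)^{n+2+j}$. In particular the solution cannot escape. Let $P$ be the polynomial of degree at most $n$ with $P^{(i)}(t_0)=e_i(t_0)$. Integrating the error equations gives, on $I$,

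$$|e_i-P^{(i)}|\le C_1R^{n+1+i},\qquad|P^{(i)}|\le e^{\vartheta}E_0R^{n+1+i}\le2E_0R^{n+1+i}.$$

If $r(t_1)=2R$, then $E(t_1)\le3E_0/2^{n+1}$, which gives (a).

Otherwise $|I|=H$. Apply the definition of $\ell$ to $p(s)=P(t_0+Hs)$ and use (11). On a subinterval of $I$ of length $\ell H$, the error $e_0$ has constant sign and $|e_0|>N+(2R)^{n+1}$. There $\dot x$ has the sign of $e_0$ whenever $|\nu|\le N$.

By (6) and $r\le2R$, we have $R^2/4\le\kappa(r)\le9R^2$ on $I$. If (b) failed, $x$ would move over that subinterval by at least

$$aR^2\ell H\Big(\frac14\cdot\frac{79}{80}-\frac9{80}\Big)\ge\frac{a\ell\vartheta R}8 .$$

For $a_0>32/(\ell\vartheta)$ this exceeds $4R$, contradicting $|x|\le2R$. ∎

Fix $\eta$ by Lemma 4, and then fix $a_0$ and $\alpha$ to satisfy both Lemmas 2 and 4.

**Lemma 5.** *Every maximal solution is defined on $[0,\infty)$. Let $0<v_*\le1$ and $O=\{t:|\nu(t)|>(\alpha v_*)^{n+1}\}$. Then*

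$$|\{t:V(t)>2(M+1)v_*\}|\le4\bar\tau+C_2a^2|O|,$$

*where $C_2$ depends only on $n$ and the gains.*

*Proof.* Suppose a solution escapes at $t^*<\infty$, so that $V\to\infty$. Set $\nu=0$ after $t^*$, and take $N=\sup|\nu|$ and $b=0$. Choose $v_N>0$ with $N\le(\alpha v_N)^{n+1}$, and $t_0$ with $V\ge v_N$ on $[t_0,t^*)$.

If $V(t)$ is a valid level at some $t\in[t_0,t^*)$, Lemma 2 applies repeatedly and halves the level indefinitely. This contradicts $V\ge v_N$. Otherwise Lemma 4 applies repeatedly, always with alternative (a). This contradicts $E>C_1$. So there is no escape.

For the estimate, let $N=(\alpha v_*)^{n+1}$ and

$$B=\Theta(\max\{V,v_*\})-\beta\,\Theta(\max\{r,v_*\}).$$

Then $(1-\beta)\Theta(v_*)\le B<1$, and $\dot B\le3a$ by (6) and (7).

Divide $[0,\infty)$ into consecutive intervals $I$ as follows. At the start of each, put $v=\max\{V,v_*\}$.

- If $v$ is valid, take the interval of Lemma 2. Call it *bad* if $a|O\cap I|>\alpha\omega(v)$. If it is not bad, Lemma 2 applies with $b=|O\cap I|$.
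- If $v$ is not valid, then $v>1$ and hence $v=V$. Take the interval of Lemma 4, and call it *bad* if (a) fails.

These intervals do not accumulate, because $v\ge v_*$ and because $V$ and $\dot r$ are bounded on bounded time intervals. A bad interval satisfies $|I|\le C_3a|O\cap I|$, where $C_3=\max\{\bar\tau/\alpha,80/\ell\}$. The remaining intervals are of three kinds.

1. The level is valid and $v<2v_*$. Then $V\le2(M+1)v_*$ on $I$, and $B$ takes its minimum value at the end of $I$. So $B$ has no net increase.

2. The level is valid and $v\ge2v_*$. The first term of $B$ falls by at least $\Theta(v)-\Theta(v/2)\ge\omega(v)/2=2\beta|I|$. By (6), the second term raises $B$ by at most $\beta|I|$. So $B$ falls by at least $\beta|I|$.

3. Lemma 4(a) holds. Since $r\le2R\le v$ on $I$, the first term rises by at most $2\bar g|I|$, by (7). The second term lowers $B$ by at least
$$\beta\big(\Theta(2R)-\Theta(R)\big)\ge\frac\beta{6R}\ge(2\bar g+1)|I|.$$
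Again $B$ falls by at least $\beta|I|$.

Summing the increments of $B$ shows that intervals of kinds 2 and 3 have total length at most $(1+3C_3a^2|O|)/\beta$. Adding the lengths of the bad intervals proves the estimate. ∎

*Proof of Theorem 1.* Return to the original units and take $\mu_0=12\bar\tau$. Choose $c$ so small that

$$2(M+1)\mu_0c\le\alpha,\qquad4a_0\mu_0c\le\alpha,\qquad3C_2a_0^2c\le1.$$

For $0<N\le N_c$, put $v_*=(N/L)^{1/(n+1)}/\alpha$, so that $2(M+1)v_*\le1/\mu$. Replace the noise by zero after time $t$ and continue the solution. Lemma 5 gives

$$|\{s\le t:V(s)>2(M+1)v_*\}|\le T_c/3+C_2a^2\,|\{s\le t:|\nu(s)|>N\}|.\tag{12}$$

Outside the set on the left, $\kappa(\xi_i)\le4$ and hence $|e_i|\le CLv_*^{n+1-i}$. This proves (ii) for $N>0$. The case $N=0$ follows by letting $N\downarrow0$.

Under the hypotheses of (iii), apply (12) with $N=N_c$ and $t=T_c$. It shows that $V>1/\mu$ for a total time of at most $2T_c/3$ in $[0,T_c]$. Hence $V(t_1)\le1/\mu$ for some $t_1\le3T_c/4$. Since $\mu v_\rho\le1$, Lemma 3 gives (3) from the time $t_1+2\bar\tau/\mu<T_c$ onward.

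The exactness in (i) is (iii) with $N=b=0$. Without noise, Lemma 2 shows that $V(s)\le v\le1/\mu$ implies $V(t)\le(M+1)v$ for all $t\ge s$. This is uniform Lyapunov stability. ∎

### C.1. The start-up stage

In this subsection, all polynomials have degree at most $n$.

**Lemma 6.** *Let $\delta\in(0,1]$. There is a causal algorithm that reads a bounded measurable $u$ on $[0,1]$, makes finitely many jumps, and returns a polynomial $Q$ with the following property. If a polynomial $P$ satisfies $|u-P|\le1$ on a set of measure at least $(1+\delta)/2$, then $|(P-Q)^{(i)}(1)|\le C_\delta$. The constant $C_\delta$ and the number of registers depend only on $n$ and $\delta$.*

*Proof.* **Constants.** Put $\gamma=\delta/20$, $p=\gamma^{-2}$ and $S=2^{p+n}$. By the Remez inequality [25, §5.1], a polynomial bounded by $1$ on a fraction $\gamma$ of an interval is bounded by $(4/\gamma)^n$ on the whole interval. Hence there is $\Gamma\ge1$ such that $|q|\le1$ on a fraction $\gamma$ of $[0,\gamma]$ implies $\max_i|q^{(i)}(0)|\le\Gamma$.

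Let $A=2^{p+2}\Gamma S$, and measure the smallness of a polynomial by

$$D_t(q)=\min\Big\{4,\ \min_i\big(A/|q^{(i)}(t)|\big)^{1/(p+i)}\Big\},$$

with $A/0=\infty$. Then

$$D_t(q_1\pm q_2)\ge(1-\gamma^2)\min\{D_t(q_1),D_t(q_2)\},\qquad\Big|\frac d{dt}D_t(q)\Big|\le\gamma^2.\tag{13}$$

The first inequality follows from $2^{-1/p}\ge1-\gamma^2$. For the second, differentiate $|q^{(i)}|=AD_t^{-p-i}$ at an active index and use $|q^{(i+1)}|\le AD_t^{-p-i-1}$.

**Algorithm.** Keep a polynomial $Q$ and a confidence $w>0$, initially $Q=0$ and $w=\gamma$. A round starting at $t$ lasts $h=\gamma w$. Stop when the next round would end after time $1$. For the current round, define

$$R=Aw^{-p},\qquad\theta=\frac R{2\Gamma S},\qquad\|q\|=\max_i|q^{(i)}(t)|w^i.$$

The candidates are the symbol $\infty$ and the points of a finite $\theta/4$-net of the ball $\|q\|\le4\Gamma SR$. After normalization, the same net serves every round.

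The score of a candidate $q$ is the fraction of the round on which $|u-Q-q|\le\theta$. The score of $\infty$ is the fraction on which $|u-Q|>3SR$. Each score needs one integrator.

At the end of the round, choose a winner with the largest score $f^*$. Put $s=h\max\{2f^*-1,0\}$. Put $d=\min\{D_t(q),w\}$ if the winner is $q$, and $d=0$ if it is $\infty$. Update

$$(Q^+,w^+)=\begin{cases}(Q,\ w-s)&\text{if }s\le w-d,\\(Q+q,\ 2d-w+s)&\text{otherwise.}\end{cases}$$

The winner $\infty$ always gives the first case. In both cases $w^+\ge d$ and $|w^+-w|\le h$. Hence $0<w\le2$ and $\theta\ge2$ in every round.

**One round.** We use three facts that follow from the definitions.

- During the round, $|q|\le2\|q\|$.
- If $|q|\le\theta'$ on a fraction $\gamma$ of the round, then $\|q\|\le\Gamma\theta'$.
- If $\|q\|\le R/S$, then $D_t(q)\ge2w$. If $\|q\|\ge SR$, then $D_t(q)\le w/2$.

For any polynomial $P$, let $D=\min\{D_t(P-Q),w\}$ and $B=2D-w$. Let $f$ be the fraction of the round on which $|u-P|\le\theta/2$. We show that the round increases $B$ by at least

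$$h(2f-1-5\gamma).\tag{14}$$

By (13), advancing $t$ costs at most $2\gamma^2h\le\gamma h$. It remains to estimate the updated value $B^+$ with $t$ frozen. Note that $\gamma^2w=\gamma h$.

First, $f^*\ge f-\gamma$. Indeed, if $\|P-Q\|\le4\Gamma SR$, the net point nearest to $P-Q$ has score at least $f$. Otherwise $|P-Q|>4SR$ outside a fraction $\gamma$ of the round, and $\infty$ has score at least $f-\gamma$.

Second, we always have $B^+\ge B-s-2\gamma h$. For the first update this holds because $B$ is $1$-Lipschitz in $w$. For the second, it follows from (13), which gives

$$\min\{D_t(P-Q^+),w^+\}\ge\min\{D,d\}-\gamma h\ge D+d-w-\gamma h.$$

Third, suppose that $f^*+f\ge1+\gamma$. We claim that $B^+\ge B+s-2\gamma h$. The sets defining $f^*$ and $f$ overlap on a fraction at least $\gamma$ of the round.

- If the winner is $\infty$, then $|P-Q|>2SR$ somewhere in the round. So $D\le w/2\le w^+$, and $B^+=B+s$.
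- If the winner is $q$, then $\|P-Q-q\|\le2\Gamma\theta=R/S$. So $D_t(P-Q-q)\ge2w$, and $|D-d|\le\gamma h$ by (13). For the first update, the claim follows from $w^+\ge d\ge D-\gamma h$. For the second, it follows from $B^+=w^+=2d-w+s$.

If $f^*+f\ge1+\gamma$, then (14) follows from the third estimate and $s\ge h(2f-1-2\gamma)$. Otherwise $f-\gamma\le f^*<1-f+\gamma$. This gives $s\le h(1-2f+2\gamma)$, and (14) follows from the second estimate.

**Termination.** If there were infinitely many rounds, then $w\to0$ and $\theta\to\infty$. Take $P=0$. Since $u$ is bounded, eventually $f=1$, so the third estimate applies and $B$ increases strictly. As $|B|\le w\to0$, we must have $B<0$ in all these rounds, that is, $D<w/2$. Then $d\le w/2+\gamma h\le w-s$, so $Q$ stops changing. But for a fixed $Q$, the value $D_t(Q)$ is bounded away from zero on $[0,1]$. This contradicts $D<w/2\to0$.

**Accuracy.** Take $P$ as in the statement. Initially $B\ge-\gamma$, and the rounds cover $[0,1]$ except for a length of at most $2\gamma$. Summing (14) gives $B\ge\delta-8\gamma$ after the last round. Since $B\le D$, (13) yields $D_1(P-Q)\ge\delta-9\gamma\ge\delta/2$. So we may take $C_\delta=A(2/\delta)^{p+n}$. ∎

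*Proof of Theorem 2.* Item (i) is Lemma 3 with $\mu=0$.

For (ii), let $T_1=c'T_c$, with $c'$ chosen below, and suppose that $\rho\le T_1/4$. Let $P$ be the Taylor polynomial of $y$ at $T_1$. On $[0,T_1]$, we have $|u-P|\le LT_1^{n+1}$ wherever $|\nu|\le N$. By (2), this set has measure at least

$$\frac{1+\delta}2T_1-b\ge\frac{1+\delta/2}2T_1.$$

Rescale time by $T_1$ and amplitude by $LT_1^{n+1}$, and apply Lemma 6 with $\delta/2$. Start (4) at $T_1$, with $z_i=Q^{(i)}(T_1)$ and $x=0$. Then $|e_i(T_1)|\le C_{\delta/2}LT_1^{n+1-i}$. Hence $V(T_1)\le C'T_1$, with $C'$ depending only on $\delta$, $n$ and the gains.

By Lemma 3, the bound (3) holds for $t\ge(1+2\bar\tau C')T_1$. Take $c'=1/(1+2\bar\tau C')$ and $c_\delta=c'/4$. ∎

### C.2. Proof of the propositions

*Proof of Proposition 1.* Let $y_h(s)=L\max\{s-t+h,0\}^{n+1}/(n+1)!$. All noises below vanish after $t$.

For $h=(N/L)^{1/(n+1)}$, both signals $\pm y_h$ are compatible with $u=0$ on $[0,t]$.

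For $h=b/\delta>0$, let $u$ equal $y_h$ and $-y_h$ alternately on consecutive intervals of length $b$. For either signal, the noise is nonzero on a subset of $I$ of measure at most

$$\tfrac12|I\cap[t-h,t]|+\tfrac b2\le\tfrac{1-\delta}2|I|+\tfrac{\delta h}2+\tfrac b2 .$$

So (2) holds. In both constructions, one of the two signals incurs an error of at least $Lh^{n+1-i}/(n+1-i)!$. One of the two values of $h$ is at least $\rho/2$.

If $b>0$ and $\delta t\le b$, the alternation can be used on all of $[0,t]$, with the signals $\pm\Lambda s^i$ and $\Lambda$ arbitrary. ∎

*Proof of Proposition 2.* Write the error equation as $\dot{\mathbf e}=\mathbf U\mathbf e-\mathbf h(e_0-\nu,t)$, where $\mathbf U$ is the shift matrix. Let $H(t)=\sup\|\mathbf h(w,t)\|$, taken over nonzero rational $w$. This measurable function bounds the correction along every Filippov solution.

If $H$ were integrable on $[0,t_1]$, then $\mathbf e(t_1)-e^{\mathbf Ut_1}\mathbf e(0)$ would be bounded independently of $\mathbf e(0)$. This contradicts convergence by $T_c$. So there is a last point $t^*\in[0,t_1]$ near which $H$ is not integrable. Put $J=[t^*-b/2,t^*+b/2]\cap[0,t_1]$. Then $\int_JH=\infty$, while $H$ is integrable on $[\max J,t_1]$.

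Consequently some component $F(w,t)$ of $\pm e^{\mathbf U(t_1-t)}\mathbf h(w,t)$ satisfies $\int_J\sup_wF(w,t)\,dt=\infty$. By monotone convergence, $\int_JF(w(t),t)\,dt$ can be made arbitrarily large by a measurable $w(\cdot)$ that takes finitely many nonzero values.

Use no noise outside $J$. On $J$, solve $\dot{\mathbf e}=\mathbf U\mathbf e-\mathbf h(w(t),t)$ and set $\nu=e_0-w$, which is bounded. In the variation-of-constants formula for $\mathbf e(t_1)$, the contribution of $J$ is then arbitrarily large. All other contributions are bounded independently of $w(\cdot)$. ∎

*Proof of Proposition 3.* (i) Sampling affects only the derivation of (10), where now $k=1$. The inequality $\dot x\le a\chi$ holds from the first sampling time in $(s,t)$ onward. The initial piece adds at most $2a\Delta\le Ka\Delta$. Hence Lemmas 2 and 3 hold with $b+\Delta$ in place of $b$.

(ii) Take $N=Lh^{n+1}$, so that $\delta=p_0N\le1/2$. For either sign, let

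$$X_j=\mathbf 1_{\{\pm\nu_j>N\}}-\frac{1-\delta}2 .$$

Then $\mathbb EX_j\le-\delta/2$, and Hoeffding's lemma gives $\mathbb Ee^{4\delta X_j}\le1$. By the maximal inequality for nonnegative supermartingales, the partial sums starting at a given index exceed $\ln m/(2\delta)$ with probability at most $m^{-2}$.

Take a union bound over the $m$ starting indices and the two signs. With probability at least $1-2/m$, the piecewise constant noise on $[0,m\Delta)$, extended by zero, lies in $\mathcal N_\pm(N,b,\delta)$ with $b=\Delta\ln m/(2\delta)$. Since $(b+\Delta)/\delta\le\Delta\ln m/\delta^2=h$, item (i) applies with $\rho\le2h$. ∎
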